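# The Johnson–Lindenstrauss lemma for affine subspaces with an arbitrary normed target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(k,p,\varepsilon)$ be the least $m$ with the following property: for any $p$ affine subspaces of Euclidean space, each of dimension at most $k$, and any normed space $Y$ with $\dim Y\ge m$, some linear map into $Y$ preserves all distances inside each subspace up to a factor $1+\varepsilon$. We prove that if $\varepsilon$ is below an absolute constant and $k+\ln p\ge\varepsilon^{-5}$, then, up to absolute constant factors,
$$\ln M(k,p,\varepsilon)\asymp k\ln\frac1\varepsilon+\sqrt{\frac{(k+\ln p)\ln p}{\varepsilon}}.$$
In particular, for $N\ge\exp(\varepsilon^{-5})$, every $N$-point Euclidean set embeds with distortion $1+\varepsilon$ into every normed space of dimension at least $N^{C/\sqrt\varepsilon}$. The order of this exponent is optimal for linear maps. For arbitrary maps the exponent cannot be lowered below $c\varepsilon^{-1/3}$.

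**1. Introduction.** Dimension reduction begins with the following theorem of Johnson and Lindenstrauss [6].

THEOREM 1.1. *For $0<\varepsilon<1$, every set of $N$ points in Hilbert space can be mapped linearly, with distortion at most $1+\varepsilon$, into $\ell_2^m$ with $m=O(\varepsilon^{-2}\ln N)$.*

Dmitriyuk and Gordon [2] replaced the pairs of points by affine subspaces $W_1,\dots,W_p\subset\ell_2^n$ of dimension at most $k$, and replaced $\ell_2^m$ by a real normed space $Y$. Using the Gaussian min-max theorem [3], they gave a condition on $Y$ which provides a linear map $H:\ell_2^n\to Y$ with
$$\|x-y\|_2\le\|Hx-Hy\|_Y\le(1+\varepsilon)\|x-y\|_2\qquad(x,y\in W_l,\ 1\le l\le p).\tag{1}$$
We ask how large $\dim Y$ must be when nothing else is known about $Y$. Let $M(k,p,\varepsilon)$ be the least $m$ such that (1) can be achieved for every $n$, all such $W_1,\dots,W_p$, and every $Y$ with $\dim Y\ge m$. The case $p=1$ is Dvoretzky's theorem. The case $k=1$ is the Johnson–Lindenstrauss lemma with an arbitrary target.

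After translation we may take the $W_l$ to be linear subspaces. Throughout, $c,C,C_1,\dots$ are positive absolute constants, and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant.

Theorem 2.6 of [2] gives $\ln M\le C\varepsilon^{-2}(k+\ln p)$. Paouris and Valettas [11, Theorem 1.5], improving on work of Schechtman [12], proved a deviation inequality which, with a net argument, gives
$$\ln M\le C\varepsilon^{-1}\big(k\ln(1/\varepsilon)+\ln p\big).$$
For one subspace, Klartag and Moshe [7] recently proved the polynomial bound $M(k,1,\varepsilon)\le(C/\varepsilon)^{(k+1)/2}\ln(1/\varepsilon)$. Their proof uses the transitive action of the orthogonal group on the sphere, which has no counterpart for a general union of subspaces. In the other direction, the space $\ell_\infty^m$ shows (see [7, (6) and Lemma A.2]) that
$$M(k,p,\varepsilon)\ge(2\varepsilon)^{-(k-1)/2}.\tag{2}$$

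For $Y=\ell_\infty^m$, dimension $p(C/\varepsilon)^{k/2}$ suffices: take as coordinates the functionals given by nets in the spheres of the $W_l$. One might therefore expect $M$ to be polynomial in $p$, with an exponent independent of $\varepsilon$. This is false, and the exponent $1/\varepsilon$ above is not the right one either. Put
$$L=L(k,p,\varepsilon)=k\ln\frac1\varepsilon+\sqrt{\frac{(k+\ln p)\ln p}{\varepsilon}}.$$

THEOREM 1.2. *Let $0<\varepsilon\le\varepsilon_0$ and $k,p\ge1$.*

(i) *We have $\ln M(k,p,\varepsilon)\le C(L+\varepsilon^{-5})$.*

(ii) *If $k+\ln p\ge\varepsilon^{-5}$, then $\ln M(k,p,\varepsilon)\ge cL$. Hence $cL\le\ln M(k,p,\varepsilon)\le CL$ in this range.*

REMARK 1.3. In the Gaussian estimates of [2], the parameters $k$ and $\ln p$ enter through their sum. Here they play different roles. The order of $L$ is $k\ln(1/\varepsilon)$ when $\ln p\le\varepsilon k\ln^2(1/\varepsilon)$, it is $\varepsilon^{-1/2}\ln p$ when $\ln p\ge k$, and it is $\sqrt{k\ln p/\varepsilon}$ in between. Some restriction in (ii) is necessary, since [7], applied to the span of the $W_l$, gives $\ln M\le Ckp\ln(1/\varepsilon)$.

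Part (i) is proved in Section 2.1. It has two main ingredients. One is a random vector whose marginals in all directions of $\bigcup W_l$ are bounded and nearly equal. For one subspace the uniform measure on the sphere has this property; see [4] for its use in $\ell_\infty^m$, and [15] for Euclidean sections of symmetric spaces. The other ingredient is a system of vectors in $Y$ on which the resulting random sums concentrate.

We prove (ii) now. The obstruction is a finite form of Schoenberg's theorem [13] that a distribution which is rotation invariant in infinitely many dimensions is a mixture of Gaussians.

Fix $m$, and put $B=2\ln(2m)$ and $\Omega=\{\pm1,\dots,\pm m\}$. Regard $\mathbb R^m$ as a subspace of $\mathbb R^\Omega$ by setting $y_{-j}=-y_j$. For $v\in\mathbb R^\Omega$ let $\Lambda(v)=\ln\sum_{\omega\in\Omega}e^{v_\omega}$. Let $Y_m$ be $\mathbb R^m$ with the unit ball
$$\{y:\ \Lambda(\lambda y)\le B+\lambda^{3/2}\text{ for all }\lambda\ge0\}.$$
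This is a symmetric convex body, since $\Lambda$ is convex and even on $\mathbb R^m$, and $\|y\|_\infty\le\Lambda(y)\le B/2+\|y\|_\infty$ there. By definition,
$$\Lambda(y)\le B+\|y\|^{3/2}\qquad(y\in Y_m).\tag{3}$$
For a probability $\pi$ on $\Omega$ write $\pi(v)=\sum\pi_\omega v_\omega$ and $\operatorname{Ent}\pi=-\sum\pi_\omega\ln\pi_\omega\in[0,B/2]$. Jensen's inequality gives
$$\Lambda(v)\ge\pi(v)+\operatorname{Ent}\pi\qquad(v\in\mathbb R^\Omega),\tag{4}$$
with equality when $\pi_\omega$ is proportional to $e^{v_\omega}$. Let $G$ be the set of numbers $(1+\varepsilon)^jB^{2/3}$, $j=0,1,\dots$, which do not exceed $(2B)^{2/3}$. Then $|G|\le1/\varepsilon$.

LEMMA 1.4. *For every unit vector $y\in Y_m$ there are $\mu\in G$ and a probability $\pi$ on $\Omega$ such that $\pi(v)\le\pi(y)\|v\|$ for all $v\in Y_m$, and*
$$0<\mu\pi(y)\le3B,\qquad\mu\pi(y)+\operatorname{Ent}\pi\ge B+\mu^{3/2}-3\varepsilon B.$$

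*Proof.* The function $\lambda\mapsto B+\lambda^{3/2}-\Lambda(\lambda y)$ is nonnegative, is positive at $0$, and grows faster than linearly. It vanishes at some $\lambda>0$, for otherwise a larger multiple of $y$ would lie in the unit ball. Its derivative vanishes there too. Taking $\pi_\omega$ proportional to $e^{\lambda y_\omega}$, we get
$$\pi(y)=\tfrac32\lambda^{1/2},\qquad\operatorname{Ent}\pi=B-\tfrac12\lambda^{3/2}.$$
Hence $B\le\lambda^{3/2}\le2B$. If $\|v\|=1$, then (3) and (4) give $\lambda\pi(v)\le B+\lambda^{3/2}-\operatorname{Ent}\pi=\lambda\pi(y)$. Finally, $\lambda\pi(y)\le3B$ and $\lambda\pi(y)+\operatorname{Ent}\pi=B+\lambda^{3/2}$, so any $\mu\in G$ with $\mu\le\lambda\le(1+\varepsilon)\mu$ will do. ∎

PROPOSITION 1.5. *Let $N\ge\varepsilon^{-2}$ and $B\ge1/\varepsilon$. Let $\ell_2^n=\mathbb Re_0\oplus V_1\oplus\dots\oplus V_N$ be an orthogonal sum with $\|e_0\|_2=1$ and $\dim V_i=d$. Suppose that $H:\ell_2^n\to Y_m$ is linear and $(1-\varepsilon)\|x\|_2\le\|Hx\|\le\|x\|_2$ on every subspace $\mathbb Re_0+V_i+V_j$. Then*
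$$B\ge c\sqrt{(d+\ln N)\ln N/\varepsilon}.$$

*Proof.* Put $r=(1600\varepsilon)^{1/4}$ and $\rho=\sqrt{1+r^2}$. Equip the union of the unit spheres of the $V_i$ with the uniform probability measure. For $\theta$ in this union, apply Lemma 1.4 to the direction of $H(e_0+r\theta)$. By (4), some $\mu\in G$ satisfies
$$\Lambda\big(\mu\rho^{-1}H(e_0+r\theta)\big)\ge B+\mu^{3/2}-6\varepsilon B.$$
One value of $\mu$ serves all $\theta$ in a closed set $\Theta$ of measure at least $\varepsilon$.

Put $t=\mu/\rho$, $\Phi=t^{3/2}\in[B/2,2B]$ and $Z(x)=\exp(\Lambda(tHx)-B)$. Then
$$Z(e_0+r\theta)\ge\exp\big(\Phi(1+r^2)^{3/4}-6\varepsilon B\big)\qquad(\theta\in\Theta),$$
while (3) gives $Z(x)\le\exp(\Phi\|x\|_2^{3/2})$ on the given subspaces.

Let $\theta,\theta'$ be independent and uniform in $\Theta$. The Cauchy–Schwarz inequality on $\Omega$, with weights $e^{t(He_0)_\omega}$, gives
$$\big(\mathbb EZ(e_0+r\theta)\big)^2\le Z(e_0)\,\mathbb EZ(e_0+r\theta+r\theta').\tag{5}$$
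By concavity of $s\mapsto s^{3/4}$,
$$\Phi\|e_0+r\theta+r\theta'\|_2^{3/2}\le\Phi(1+2r^2)^{3/4}+b\langle\theta,\theta'\rangle,\tag{6}$$
where $b=\frac32r^2(1+2r^2)^{-1/4}\Phi\le120\sqrt\varepsilon B$. As $r$ is small, Taylor's formula gives
$$\Phi\big(2(1+r^2)^{3/4}-1-(1+2r^2)^{3/4}\big)\ge\Phi r^4/8\ge100\varepsilon B.\tag{7}$$
Substituting into (5), we obtain $\ln\mathbb Ee^{b\langle\theta,\theta'\rangle}\ge88\varepsilon B\ge1$.

On the other hand, $\langle\theta,\theta'\rangle=0$ unless both vectors lie in the same $V_i$. The mean of $e^{bx_1}$ over $S^{d-1}$ is at most $e^{\min(b,b^2/(2d))}$. Therefore
$$\mathbb Ee^{b\langle\theta,\theta'\rangle}\le1+(\varepsilon N)^{-1}e^{\min(b,b^2/(2d))}.$$
It follows that $\min(b,b^2/(2d))\ge\ln(\varepsilon N)\ge\frac12\ln N$. Since $b\le120\sqrt\varepsilon B$, this proves the claim. ∎

*Proof of Theorem 1.2(ii).* For $k\ge2$, (2) gives $\ln M\ge ck\ln(1/\varepsilon)$. If $k\ge\varepsilon^{-1}\ln p$, then $k\ge2$ and the second term of $L$ is at most $2k$, so we are done.

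Otherwise $\ln p\ge\varepsilon^{-4}/2$. Put $N=\lfloor p^{1/3}\rfloor$ and $d=\max(1,\lfloor(k-1)/2\rfloor)$. If $k\ge3$, let the $W_l$ be the subspaces $\mathbb Re_0+V_i+V_j$. If $k\le2$, let them be the lines through $\varepsilon$-nets in the spheres of these subspaces; there are at most $N^2(3/\varepsilon)^3\le p$ such lines.

In both cases a map satisfying (1), after rescaling, satisfies the hypothesis of Proposition 1.5 with $C\varepsilon$ in place of $\varepsilon$. Take the largest $m$ for which the conclusion of that proposition fails. For this $m$ we have $B\ge1/\varepsilon$, so no map into $Y_m$ satisfies (1). Thus $\ln M$ is at least a constant multiple of the second term of $L$. For $k=1$ this term dominates the first, and for $k\ge2$ we combine it with (2). ∎

For finite sets we obtain the following.

COROLLARY 1.6. *Let $0<\varepsilon\le\varepsilon_0$ and $N\ge\exp(\varepsilon^{-5})$.*

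(i) *Every $N$-point Euclidean set embeds linearly, with distortion at most $1+\varepsilon$, into every normed space of dimension at least $N^{C/\sqrt\varepsilon}$.*

(ii) *There are an $N$-point Euclidean set and a normed space of dimension at least $N^{c/\sqrt\varepsilon}$ for which no such linear embedding exists.*

(iii) *There are an $N$-point Euclidean set and a normed space of dimension at least $N^{c\varepsilon^{-1/3}}$ for which no embedding of distortion at most $1+\varepsilon$ exists, linear or not.*

*Proof.* For (i), apply Theorem 1.2(i) to the lines through pairs of points. For (ii), apply Theorem 1.2(ii) with $k=1$ and $p=N-1$, and take the origin together with one unit vector on each line. Part (iii) is proved in Section 3. ∎

**2. Concentration of random sums in Banach spaces.** We use two known theorems. The first is Talagrand's inequality for convex functions (see [8, Section 4.2]).

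THEOREM 2.1. *Let $F:\ell_2^q\to\mathbb R$ be convex with Lipschitz constant $\sigma$, and let $\xi$ have independent coordinates with values in $[-1,1]$. Then $\Pr(|F(\xi)-\mathbb EF(\xi)|>s)\le Ce^{-cs^2/\sigma^2}$ for all $s>0$.*

Let $g_i$ be independent standard Gaussian variables. Let $\ell(Y)$ be the supremum of $\mathbb E\|\sum g_iu(e_i)\|$ over all $q$ and all $u:\ell_2^q\to Y$ of norm one. The second theorem is [2, Theorem 2.6], up to the value of the constant.

THEOREM 2.2. *If $\ell(Y)\ge C\varepsilon^{-1}\sqrt{k+\ln p}$, then for any $p$ subspaces of dimension at most $k$ there is a linear map satisfying* (1).

When $\ell(Y)$ is small, $Y$ contains a long sequence with an upper $\ell_\infty$ estimate. This dichotomy goes back to Alon and Milman [1], and was used for Dvoretzky's theorem in [12, 11]. We recall the proof, which combines arguments of Talagrand [14] and Schechtman [12].

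LEMMA 2.3. *If $\dim Y=m\ge C$, there are $y_1,\dots,y_q\in Y$, with $q\ge\sqrt m/4$, such that $\|y_i\|\ge1$ and*
$$\max_\pm\Big\|\sum\pm y_i\Big\|\le C\big(1+\ell(Y)/\sqrt{\ln m}\big).$$

*Proof.* The Dvoretzky–Rogers lemma (see [10]) gives $u:\ell_2^{\lfloor m/2\rfloor}\to Y$ with $\|u\|\le1$ such that the vectors $z_i=u(e_i)$ have norm at least $1/4$. Choose $t$ with $\Pr(|g_1|>t)=m^{-1/2}$, so that $t\ge c\sqrt{\ln m}$. Let $\delta_i$ be the indicator of $\{|g_i|>t\}$, and let $r_i$ be independent random signs. Symmetrization and the contraction principles (see [9, Chapters 4 and 6]) give
$$\mathbb E\sup_{\|y^*\|\le1}\sum\delta_i|y^*(z_i)|\le1+2\,\mathbb E\sup_{\|y^*\|\le1}\sum r_i\delta_i|y^*(z_i)|\le1+2\,\mathbb E\Big\|\sum r_i\delta_iz_i\Big\|\le1+\frac{2\ell(Y)}t.$$
Here we used $\sum|y^*(z_i)|\le\sqrt m$ and $\delta_i\le|g_i|/t$. With positive probability the first supremum is at most three times this bound and $\sum\delta_i\ge\sqrt m/4$. Take the vectors $4z_i$ with $\delta_i=1$. ∎

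Random sums of the $y_i$ need not concentrate, because a few exceptional vectors may decide the norm. The next theorem repairs this by deleting some vectors and merging others. The merging is inspired by James's blocking argument [5]. That argument yields an almost isometric copy of $\ell_\infty^{q'}$ with $\ln q'/\ln q$ tending to zero with $\varepsilon$. We ask only for concentration, and so avoid this loss.

THEOREM 2.4. *Let $Y$ be a finite-dimensional space whose unit ball is a polytope. Let $y_1,\dots,y_q\in Y$ satisfy $\|y_i\|\ge1$ and $\max_\pm\|\sum\pm y_i\|\le K$. Put $J=\lceil K/\varepsilon\rceil$, and assume that $D\ge J$, $q\ge D^{12}$ and $\ln q\ge CJ^{5/2}$. Let $\xi_x$, $x\in X$, be symmetric random variables with values in $[-1,1]$ such that*
$$\Pr(\xi_x\ge1-\varepsilon)\ge D^{-4},\qquad\Pr(\xi_x\ne0)\le D^{-3},\tag{8}$$
*and, for all $x,x'\in X$ and all convex $\psi:\mathbb R\to\mathbb R$,*
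$$\mathbb E\psi(\xi_x)\le\mathbb E\psi((1+\varepsilon)\xi_{x'}).\tag{9}$$
*Then there are a finite family $U$ in $Y$ and $\gamma>0$ such that, for every $x\in X$ and independent copies $\xi_{x,u}$ of $\xi_x$,*
$$\Pr\Big(\Big|\,\Big\|\sum_{u\in U}\xi_{x,u}u\Big\|-\gamma\Big|>C\varepsilon\gamma\Big)\le\frac1{2D}.$$

*Proof.* Write $\|y\|=\max_{y^*\in\mathcal N}y^*(y)$, with $\mathcal N$ finite and symmetric. A *system* is an indexed family $U$ of at most $q$ vectors such that $\sum_{u\in U}|y^*(u)|\le K$ for all $y^*\in\mathcal N$. Deleting members, or replacing several members by a signed sum of them, produces another system.

Put $S_x(U)=\sum_{u\in U}\xi_{x,u}u$. Let $Q(U)\in[0,K]$ be the largest $s$ such that $\Pr(\|S_x(U)\|<s)\le1/(4D)$ for all $x$. Define the nonincreasing function
$$\Gamma(t)=\sup_U\ \min_{E\subset U,\ |E|\le t}Q(U\setminus E),$$
where the supremum runs over all systems.

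Put $A=\lceil C_1J^2\ln q\rceil$ with $C_1$ large, $R=16JA^J$ and $t_0=\lceil\sqrt q\rceil$. The assumption $\ln q\ge CJ^{5/2}$, with $C$ large, ensures that $R^Jt_0\le q/2$.

Call a member *active* if its coefficient is at least $1-\varepsilon$. We record two consequences of (8).

(a) Among any $t_0$ given members, one is active, except with probability at most $e^{-D^2}\le D^{-2}$.

(b) For a fixed $y^*\in\mathcal N$ and a fixed system, $\sum|\xi_{x,u}y^*(u)|\le\varepsilon$ except with probability at most $K/(\varepsilon D^3)\le D^{-2}$. This remains true if some members are conditioned to be inactive, since that only increases the probability of a zero coefficient.

Consider any $q/2$ or more of the $y_i$. Condition on the index of the first active one, and apply (b) to its norming functional and the other members. Together with (a), this shows that
$$\Gamma(q/2)\ge1-2\varepsilon.\tag{10}$$

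*Step 1: an upper bound for the random sums.* Let $U$ be a system with at least $A^J$ members. For $y^*\in\mathcal N$, rank the members by decreasing $|y^*(u)|$. Choose $s\in\{1,A,\dots,A^{J-1}\}$ such that the sum of $|y^*(u)|$ over the ranks in $(s,As]$ is at most $K/J\le\varepsilon$.

The *pattern* $b$ of $y^*$ consists of the first $s$ members, together with the signs of $y^*$ on them. Let $z_b$ be the corresponding signed sum, so that $y^*(z_b)\ge0$. Define $c(y^*)\in\mathbb R^U$ by $c(y^*)_u=y^*(u)$ if the rank of $u$ exceeds $As$, and $c(y^*)_u=0$ otherwise. Then
$$\|c(y^*)\|_1\le K,\qquad\|c(y^*)\|_\infty\le K/(As).\tag{11}$$
For each pattern $b$ which occurs, put
$$F_b(\eta)=\max\{y^*(z_b)+\langle c(y^*),\eta\rangle:\ y^*\text{ has pattern }b\}\qquad(\eta\in\mathbb R^U).$$
This function is convex, and by (11) its Lipschitz constant is at most $K/\sqrt{As}$. Write $\xi^x=(\xi_{x,u})_{u\in U}$. Theorem 2.1 gives
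$$\Pr\big(|F_b(\xi^x)-\mathbb EF_b(\xi^x)|>\varepsilon\big)\le q^{-3s}.\tag{12}$$
Applying (9) in one coordinate at a time, and using $y^*(z_b)\ge0$, we get
$$\mathbb EF_b(\xi^x)\le\mathbb EF_b((1+\varepsilon)\xi^{x'})\le(1+\varepsilon)\mathbb EF_b(\xi^{x'}).\tag{13}$$
Both (12) and (13) remain valid if a fixed set of coordinates is replaced by zeros.

Fix $x_0\in X$ and put $\Psi(U)=\max_b\mathbb EF_b(\xi^{x_0})\ge0$. By construction, $\|S_x(U)\|\le\max_bF_b(\xi^x)+\varepsilon$. There are at most $(2q)^s$ patterns of size $s$. Hence (12) and (13) imply, for every $x$,
$$\Pr\big(\|S_x(U)\|>(1+\varepsilon)\Psi(U)+2\varepsilon\big)\le1/(4D).\tag{14}$$

*Step 2: merging.* Let $t\ge t_0$ be an integer, and let $U$ be a system with more than $Rt$ members. Put $\tau=\min_{|E|\le Rt/2}\Psi(U\setminus E)$. We claim that
$$\Gamma(t)\ge(1-2\varepsilon)\tau-4\varepsilon.\tag{15}$$

Start with $E_1=\emptyset$ and perform $4Jt$ rounds. In round $i$, choose a pattern of $U_i=U\setminus E_i$ whose function $F_i$ satisfies $\mathbb EF_i(\xi^{x_0})\ge\tau$. Let $\sigma_i$ be its set of members, $s_i=|\sigma_i|$, and $z_i$ its signed sum. Define the *load*
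$$\lambda_i(u)=\mathbb E|c(y^*)_u|\quad(u\in U_i),\qquad\lambda_i(u)=0\quad(u\in E_i),$$
where $y^*$ is a functional attaining the maximum in $F_i(\xi^{x_0})$. By (11), $\sum_u\lambda_i(u)\le K$ and $\lambda_i(u)\le K/(As_i)$. Replacing the coordinates in a set $E$ by zeros lowers $\mathbb EF_i(\xi^{x_0})$ by at most $\lambda_i(E)=\sum_{u\in E}\lambda_i(u)$. Put
$$E_{i+1}=E_i\cup\sigma_i\cup\Big\{u:\ \sum_{j\le i}\lambda_j(u)>KA^{-J}\Big\}.$$
Then $|E_{i+1}|\le2iA^J\le Rt/2$, so all rounds can be performed. The sets $\sigma_i$ are disjoint.

Choose a set $I$ of $4t$ rounds with the same value $s_i=s$. A member receives no further load once its total exceeds $KA^{-J}$. Therefore
$$\sum_{i\in I}\lambda_i(u)\le KA^{-J}+\frac K{As}\le\frac{2K}{As}\qquad(u\in U).\tag{16}$$
Form a system $U'$ from $U$ by replacing $\sigma_i$ with the single member $z_i$, for each $i\in I$.

Let $E'\subset U'$ have at most $t$ members. Let $E\subset U$ consist of the unmerged members in $E'$ and of all $\sigma_i$, $i\in I$. Then $|E|\le5ts$, and (16) gives $\sum_{i\in I}\lambda_i(E)\le10Kt/A\le\varepsilon t$. So at least $2t$ indices $i\in I$ are *good*, meaning that $z_i\notin E'$ and $\lambda_i(E)\le\varepsilon$.

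Fix $x$ and consider $S_x(U'\setminus E')$. By (a), except with probability $D^{-2}$, some good $z_i$ is active. Condition on the first such index $i$. All members of $U_i\setminus E$ belong to $U'\setminus E'$, and the conditioning does not affect their coefficients. Let $\eta$ be the vector of these coefficients, extended by zeros to $U_i$. By (13) and the goodness of $i$,
$$\tau':=\mathbb EF_i(\eta)\ge\frac{\tau-\varepsilon}{1+\varepsilon}.$$
By (12), $F_i(\eta)\ge\tau'-\varepsilon$ except with probability $D^{-2}$. Choose $y^*$, depending only on $\eta$, which attains the maximum in $F_i(\eta)$. Jensen's inequality gives $0\le y^*(z_i)\le F_i(0)\le\tau'$. Consequently, $z_i$ and the members of $U_i\setminus E$ contribute to $y^*(S_x(U'\setminus E'))$ at least
$$(1-\varepsilon)y^*(z_i)+\langle c(y^*),\eta\rangle-\varepsilon\ge(1-\varepsilon)\tau'-2\varepsilon.$$
The remaining coefficients are independent of $\eta$. By (b), they contribute at most $\varepsilon$ in absolute value, except with probability $D^{-2}$. Since $3D^{-2}\le1/(4D)$, we obtain
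$$Q(U'\setminus E')\ge\frac{1-\varepsilon}{1+\varepsilon}(\tau-\varepsilon)-3\varepsilon\ge(1-2\varepsilon)\tau-4\varepsilon.$$
As $E'$ was arbitrary, (15) follows.

*Step 3: choice of the system.* By (10), the numbers $\Gamma(R^jt_0)$, $0\le j\le J$, lie in $[1-2\varepsilon,K]$. Hence some $t=R^jt_0$ with $j<J$ satisfies $\Gamma(t)\le\Gamma(Rt)+\varepsilon$. Put $\gamma=\Gamma(Rt)\ge1-2\varepsilon$.

Choose $U$ such that $Q(U\setminus E)\ge\gamma-\varepsilon$ whenever $|E|\le Rt$. Since $Q(\emptyset)=0$, this system has more than $Rt$ members. By (15), some $E$ with $|E|\le Rt/2$ satisfies $\Psi(U\setminus E)\le(1+C\varepsilon)\gamma$. For the system $U\setminus E$, the upper tail is bounded by (14), and the lower tail by the definition of $Q$. ∎

**2.1.** *On unions of subspaces.* It remains to construct the random coefficients. We join together pieces of Gaussian measures with slowly varying variances. Each piece is cut out according to the largest projection of the vector onto the subspaces.

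PROPOSITION 2.5. *Let $W_1,\dots,W_p\subset\ell_2^n$ be linear subspaces of dimension at most $k$, and let $S=\bigcup_l(W_l\cap S^{n-1})$. There is a symmetric random vector $a\in\mathbb R^n$ such that the variables $\xi_x=\langle a,x\rangle$, $x\in S$, lie in $[-1,1]$ almost surely, satisfy* (9), *and satisfy*
$$\Pr(\xi_x\ge1-\varepsilon)\ge\exp\big(-C(L+\varepsilon^{-3})\big).$$

*Proof.* We may assume that $p\ge3$, $n>k$ and $\dim W_l=k$ for all $l$. It suffices to obtain the conclusions with $1\pm C\varepsilon$ in place of $1\pm\varepsilon$. Put
$$w=16\sqrt{(k+\ln p)\ln p},\qquad\kappa=16(k+w)+\varepsilon^{-2},\qquad\Pi(a)=\max_l\|P_la\|_2^2,$$
where $P_l$ is the orthogonal projection onto $W_l$. For $\alpha>0$ and $z>-\alpha$ write
$$h_\alpha(z)=z-\alpha\ln(1+z/\alpha)=\int_0^z\frac{s\,ds}{\alpha+s},$$
and put $h_\alpha(z)=\infty$ for $z\le-\alpha$.

*Step 1: the largest projection, given one marginal.* Let $a$ have density proportional to $e^{-\beta\|a\|_2^2}$. Fix $x\in S$, condition on $\langle a,x\rangle=t$, and write $\Pr_t$ for the conditional probability. Put
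$$\Delta=\beta(\Pi(a)-t^2)-k/2.$$

Each $W_l$ lies in $\mathbb Rx\oplus W_l'$, where $W_l'\perp x$ and $\dim W_l'\le k$. Thus $\Delta+k/2$ is at most the maximum of $p$ variables, each stochastically dominated by $\frac12\chi_k^2$. Since some $W_l$ contains $x$, the quantity $\Delta+k/2$ is also at least a variable distributed as $\frac12\chi_{k-1}^2$. So $\Delta\ge-k/2$, and the Chernoff bounds for $\chi^2$ variables give
$$\Pr_t(\Delta\ge y)\le pe^{-h_{k/2}(y)},\qquad\Pr_t(\Delta\le-y)\le e^{-y^2/(4k)}\qquad(y\ge1).$$
Since $h_{k/2}(y)\ge y^2/(k+2y)$, we have $h_{k/2}(w/2)\ge3\ln p$. Hence
$$\Pr_t(|\Delta|\le w/2)\ge1/2.\tag{17}$$
We also claim that
$$\Pr_t(\Delta\ge z-w)\le e^{-h_\kappa(z)}\quad(z\ge2w),\qquad\Pr_t(\Delta\le z+w)\le e^{-h_\kappa(z)}\quad(z\le-2w).\tag{18}$$

For the first bound we check that $h_{k/2}(z-w)\ge\ln p+h_\kappa(z)$. At $z=2w$ this holds because $h_{k/2}(w)\ge3\ln p$ and $h_{k/2}(w)\ge8w^2/\kappa\ge4h_\kappa(2w)$. For $z\ge2w$, the derivative of the left side is at least $z/(k+z)\ge h_\kappa'(z)$.

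The second probability in (18) is at most $\Pr_t(\Delta\le z/2)$, which vanishes if $z<-k$. If $z\ge-k$, it is at most $e^{-z^2/(16k)}\le e^{-z^2/\kappa}\le e^{-h_\kappa(z)}$.

*Step 2: the pieces.* Define
$$\varphi(u)=\kappa\ln(u/\varepsilon)+w\sqrt{u/\varepsilon}\quad(u>0),\qquad\varphi(u)=-\infty\quad(u\le0).$$
On $(0,\infty)$, the function $\varphi$ is increasing and concave, $u\varphi'(u)$ is increasing, and $|\varphi''(u)|\le\varphi'(u)/u$. Moreover, $e^{\varphi/\kappa}$ is convex on $\mathbb R$, being a series in the functions $u_+^{1+j/2}$, $j\ge0$, with positive coefficients.

For $v\in[\varepsilon,1/4]$ put $\beta=\varphi'(v)$ and $T_v(u)=\varphi(v)+\beta(u-v)\ge\varphi(u)$. Let $\nu_v$ be the multiple of the measure $e^{-\beta\|a\|_2^2}\,da$ whose one-dimensional marginals have density $e^{T_v(1-t^2)}$. Put
$$Z_v(a)=\beta(1-v-\Pi(a))+k/2.$$
From now on write $u=1-t^2$ and $z=\beta(u-v)$. Given $\langle a,x\rangle=t$, we have $Z_v=z-\Delta$. We claim that
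$$\begin{aligned}e^{T_v(u)}\Pr_t(Z_v\le w)&\le e^{\varphi(u+C_2\varepsilon)}&&(z\ge0),\\ e^{T_v(u)}\Pr_t(Z_v\ge-w)&\le e^{\varphi(u+C_2\varepsilon)}&&(z\le0).\end{aligned}\tag{19}$$

If $|z|\ge2w$, then (18) bounds the left side by $e^{\varphi(v)}(1+z/\kappa)_+^\kappa$. By convexity of $e^{\varphi/\kappa}$, this is at most $e^{\varphi(u)}$. In particular, the left side vanishes when $u\le0$, since then $z\le-\kappa$.

Suppose that $|z|\le2w$. From $\beta=\kappa/v+w/(2\sqrt{\varepsilon v})$ we get $|u-v|\le v/8$ and $(u-v)^2\le16\varepsilon v$. Between $u$ and $v$ we have $|\varphi''|\le(8/7)^2\beta/v$. Hence $T_v(u)-\varphi(u)\le11\beta\varepsilon$. Also $\varphi'(u+s\varepsilon)\ge\varphi'((2+s)v)\ge\beta/(2+s)$ for $s\ge0$, so
$$\varphi(u+C_2\varepsilon)-\varphi(u)\ge\beta\varepsilon\ln(1+C_2/2).$$
This proves (19) with $C_2=2e^{11}$.

*Step 3: the sum of the pieces.* Choose an $(\varepsilon/\kappa)$-net $V$ of $[\varepsilon,1/4]$ which contains $1/4$ and has at most $\kappa/\varepsilon$ points. Define the finite symmetric measure
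$$\nu=\sum_{v\in V,\ v<1/4}\nu_v\big|_{\{|Z_v|\le w\}}+\nu_{1/4}\big|_{\{Z_{1/4}\ge-w\}}.$$
Let $f_x$ be the density of its marginal in the direction $x\in S$. Let $\bar\varphi$ equal $\varphi$ on $(-\infty,1/4]$ and $T_{1/4}$ on $[1/4,\infty)$. Then $\bar\varphi\ge\varphi$, and $\bar\varphi'\ge4\kappa$ on $(0,\infty)$.

By Step 2, $f_x(t)=0$ for $|t|\ge1$. By (17) and (19),
$$f_x(t)\ge\tfrac12e^{\bar\varphi(u)}\quad(\varepsilon\le u\le1),\qquad f_x(t)\le|V|e^{\bar\varphi(u+C_2\varepsilon)}\quad(0<u\le1).\tag{20}$$
For the lower bound, use the last piece when $u\ge1/4$. When $u<1/4$, use a nearest $v\in V$; then $|z|\le2\le w/2$, because $\beta\le2\kappa/\varepsilon$.

For $u\ge1/2$ we need a more precise estimate. There, (19) bounds both the other pieces and the part removed from $\nu_{1/4}$. Thus
$$\big|f_x(t)-e^{\bar\varphi(u)}\big|\le|V|e^{\varphi(u+C_2\varepsilon)}\le\varepsilon e^{\bar\varphi(u)}\qquad(u\ge1/2).\tag{21}$$
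The last inequality holds because $\kappa\ge\varepsilon^{-2}$ and, in this range, $\bar\varphi(u)-\varphi(u)\ge\kappa(1-\ln2)$, while $\varphi(u+C_2\varepsilon)-\varphi(u)\le C\kappa\sqrt\varepsilon$.

Put $\lambda=1+2(C_2+1)\varepsilon$. If $0<u\le1/2$, then $1-(t/\lambda)^2\ge u+(C_2+1)\varepsilon$. Since $e^{4\kappa\varepsilon}\ge2|V|/\varepsilon$, (20) gives $f_x(t)\le\varepsilon f_{x'}(t/\lambda)$. Combining this with (21), we have for all $t$ and all $x,x'\in S$,
$$f_x(t)\le(1+3\varepsilon)f_{x'}(t)+\varepsilon f_{x'}(t/\lambda).$$

Let $a$ have law $\nu/\nu(\mathbb R^n)$. By symmetry, in proving (9) we may assume that $\psi$ is even and $\psi(0)=0$. Then $\psi\ge0$ and $s\psi(t)\le\psi(st)$ for $s\ge1$. Hence
$$\int\psi(t)f_x(t)\,dt\le(1+5\varepsilon)\int\psi(\lambda t)f_{x'}(t)\,dt\le\int\psi\big((1+5\varepsilon)\lambda t\big)f_{x'}(t)\,dt.$$
This is (9) with $1+C\varepsilon$. Finally, (20) gives $\int_{1-2\varepsilon}^{1-\varepsilon}f_x\ge\varepsilon/2$ and
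$$\ln\nu(\mathbb R^n)\le\ln(2|V|)+\bar\varphi(2)\le C\big(\kappa\ln(1/\varepsilon)+w/\sqrt\varepsilon\big)\le C(L+\varepsilon^{-3}).\qquad∎$$

*Proof of Theorem 1.2(i).* It suffices to obtain (1) with $1+C\varepsilon$. Let $\ln m\ge C_3(L+\varepsilon^{-5})$ with $C_3$ large. Passing to a subspace and changing the norm by a factor at most $1+\varepsilon$, we may assume that $\dim Y=m$ and that the unit ball of $Y$ is a polytope.

If Theorem 2.2 applies, we are done. Otherwise $\ell(Y)\le C\varepsilon^{-1}\sqrt{\ln m}$. Lemma 2.3 then provides $q\ge\sqrt m/4$ vectors as in Theorem 2.4, with $K=C/\varepsilon$ and hence $J\le C\varepsilon^{-2}$.

Let $X$ be the union of $\varepsilon$-nets in the spheres of the $W_l$, with $|X|\le p(3/\varepsilon)^k$. Choose $D=\exp(C(L+\varepsilon^{-3}))$ so that $D\ge\max(|X|,J)$ and the probability in Proposition 2.5 is at least $1/D$. Multiply the random vector of that proposition by an independent $\{0,1\}$-valued variable of mean $D^{-3}$. This preserves (9) and ensures (8). For large $C_3$, all the assumptions of Theorem 2.4 hold.

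Take $U$ and $\gamma$ from that theorem, and let $a_u$, $u\in U$, be independent copies of the modified vector. Put
$$H=\frac1\gamma\sum_{u\in U}a_u\otimes u,\qquad\text{that is,}\qquad Hx=\frac1\gamma\sum_{u\in U}\langle a_u,x\rangle u.$$
With probability at least $1/2$, we have $|\,\|Hx\|-1|\le C\varepsilon$ for all $x\in X$. The usual net argument (see [10]) extends this, with a larger constant, to the unit sphere of each $W_l$. Rescaling $H$ completes the proof. ∎

**3. Nonlinear mappings of finite sets.** Inequality (5) uses the linearity of $H$. For a general map we use instead the fact that a functional which norms the image of a long segment almost norms the images of short parallel segments near its middle.

PROPOSITION 3.1. *Let $N\ge\varepsilon^{-2}$ and $B=2\ln(2m)\ge1/\varepsilon$. Let $e_0,\dots,e_N$ be orthonormal, and let $T$ be the union of the balls of radius $2$ about the origin in the subspaces $\operatorname{span}(e_0,e_i,e_j)$, $1\le i,j\le N$. Suppose that $f:T\to Y_m$ satisfies*
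$$\big|\,\|f(x)-f(y)\|-\|x-y\|_2\big|\le\varepsilon^{3/2}/40\qquad(x,y\in T).$$
*Then $B\ge c\varepsilon^{-1/2}\ln N$.*

*Proof.* Let $r$ and $\rho$ be as in the proof of Proposition 1.5. Put $s=\sqrt\varepsilon/40$, so that $sr^2=\varepsilon$ and the permitted error is $s\varepsilon$. Write $d_i=e_0+re_i$ and $\partial(x,y)=(f(sx)-f(sy))/s$, so that $\|\partial(x,y)\|\le\|x-y\|_2+\varepsilon$. Put
$$u_0=\partial(e_0,0),\qquad u_i=\partial(d_i,0),\qquad u_i'=\partial(e_0,-re_i).$$
Then
$$u_i+u_j'-u_0=\partial(d_i,-re_j).\tag{22}$$

Apply Lemma 1.4 to the direction $y_i$ of $f(d_i)-f(-d_i)$, obtaining $\mu_i$ and $\pi_i$. There is a set $I$ of at least $\varepsilon N$ indices with a common value $\mu_i=\mu$. As before, put $t=\mu/\rho$ and $\Phi=t^{3/2}$, and let $P=B+\Phi\rho^{3/2}$. For all the pairs above, (3) gives
$$\Lambda(t\,\partial(x,y))\le B+\Phi\|x-y\|_2^{3/2}+4\varepsilon B.\tag{23}$$

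Fix $i\in I$. The functional $y^*=\pi_i/\pi_i(y_i)$ has norm one and norms $f(d_i)-f(-d_i)$. For $z\in\{0,-sre_i\}$, the inequality
$$\|v+z\|_2\le\|v\|_2+\frac{\langle v,z\rangle}{\|v\|_2}+\frac{\|z\|_2^2}{2\|v\|_2}$$
gives $\|d_i+z\|_2+\|(1-s)d_i-z\|_2\le(2-s)\rho+2s^2r^2$. Following the path $-d_i,\ z,\ z+sd_i,\ d_i$, we deduce that
$$y^*\big(f(z+sd_i)-f(z)\big)\ge s\rho-2s^2r^2-3s\varepsilon.$$
Thus $y^*(u_i)$ and $y^*(u_i')$ are at least $\rho-5\varepsilon$. By Lemma 1.4,
$$t\pi_i(u)+\operatorname{Ent}\pi_i\ge P-18\varepsilon B\qquad(u=u_i,u_i').$$

Let $v_i$ and $w_i$ be the pointwise maximum and minimum of $u_i$ and $u_i'$ on $\Omega$. By (4) and (23),
$$t\pi_i(v_i)+\operatorname{Ent}\pi_i\le\Lambda(tv_i)\le P+4\varepsilon B+\ln2\le P+5\varepsilon B.$$
Since $w_i=u_i+u_i'-v_i$, another application of (4) gives $\Lambda(tw_i)\ge P-41\varepsilon B$.

Now let $i,j$ be independent and uniform in $I$. The Cauchy–Schwarz inequality gives
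$$\big(\mathbb Ee^{\Lambda(tw_i)}\big)^2\le e^{\Lambda(tu_0)}\,\mathbb Ee^{\Lambda(t(w_i+w_j-u_0))}.$$
By (22), $w_i+w_j-u_0\le\partial(d_i,-re_j)$ pointwise on $\Omega$. Using (23), (6) and (7), with $b\le120\sqrt\varepsilon B$ as in (6), we obtain
$$\ln\Big(1+\frac{e^b}{\varepsilon N}\Big)\ge\ln\mathbb Ee^{b\langle e_i,e_j\rangle}\ge(100-82-8)\varepsilon B\ge1.$$
Hence $b\ge\ln(\varepsilon N)\ge\frac12\ln N$. ∎

*Proof of Corollary 1.6(iii).* Form $T$ as in Proposition 3.1, with $N'=\lfloor N^{1/3}\rfloor$ in place of $N$. It has an $\varepsilon$-net with at most $(N')^2(5/\varepsilon)^3\le N$ points, which we enlarge to an $N$-point subset of $T$.

Suppose that this set embeds into $Y_m$ with distortion at most $1+\varepsilon$. Rescale the embedding so that it multiplies distances by factors in $[1,1+\varepsilon]$, and extend it to $T$ by using a nearest point of the net. The extension changes distances by at most $6\varepsilon$. Proposition 3.1 applies with $(240\varepsilon)^{2/3}$ in place of $\varepsilon$. It shows that, if $B\ge1/\varepsilon$, then $B\ge c\varepsilon^{-1/3}\ln N$.

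Take the largest $m$ with $B<c\varepsilon^{-1/3}\ln N$. Since $\ln N\ge\varepsilon^{-5}$, this $m$ satisfies $B\ge1/\varepsilon$, so $Y_m$ is the required space. ∎

REMARK 3.2. For arbitrary maps, Corollary 1.6 places the optimal exponent between $c\varepsilon^{-1/3}$ and $C\varepsilon^{-1/2}$. We have not determined its order.
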